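# Stability Critical Subgraphs and the Chromatic Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The defect of a graph $G=(V,E)$ is $|V|-2\alpha(G)$. Sewell and Trotter introduced the class $T^\delta$ of graphs in which every connected, stability critical subgraph has defect at most $\delta$. The graphs in $T^0$ are bipartite, and the 3-colorability of the graphs in $T^1$ is Toft's conjecture, proved by Zang and by Thomassen. It is shown here that, for all sufficiently large $\delta$, every graph in $T^\delta$ has chromatic number at most $\delta+4$ and fractional chromatic number at most $\delta+2+O(1/\delta)$. Neither bound can be lowered below $\delta+2$. It is also shown, for every $\delta$, that a graph in $T^\delta$ with clique number $\omega$ has chromatic number at most $(\delta+\omega)/2+O(1)$.

---

A graph is stability critical if deleting any edge increases its stability number. Sewell and Trotter [15] ordered the rank inequalities of connected critical subgraphs by defect and obtained a sequence of relaxations $P^0(G)\supseteq P^1(G)\supseteq\cdots$ of the stable set polytope. They proved that $P^\delta(G)$ yields the exact stability number, with an integral dual solution, whenever $G$ belongs to $T^\delta$ and has no isolated nodes. For perfect graphs, a covering theorem of this kind goes together with a coloring theorem. This paper asks what the coloring theorem for $T^\delta$ is.

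Since $K_{\delta+2}\in T^\delta$, the best one can hope for is
$$\chi(G)\le\delta+2\qquad\text{for all } G\in T^\delta. \tag{1}$$
This is clear for $\delta=0$. The class $T^1$ consists of the graphs containing no even subdivision of $K_4$ [14], so for $\delta=1$ it is Toft's conjecture, settled by Zang [20] and Thomassen [18]. Statement (1) would also contain a theorem of Folkman [5], who proved that $\chi(G)\le\delta+2$ when *every* subgraph of $G$ has defect at most $\delta$. Folkman's hypothesis is much more restrictive. By a theorem of Reed [13], it forces $G$ to be bipartite after the deletion of boundedly many nodes, whereas graphs in $T^1$ can already have arbitrarily many disjoint odd cycles.

A graph in $T^\delta$ contains no even subdivision of $K_{\delta+3}$. Its chromatic number is therefore bounded, by a theorem of Thomassen [17], and is $O(\delta^2)$, by a theorem of Kawarabayashi [8]. Excluding a subdivided clique cannot by itself give a bound of smaller order than $\delta^2/\log\delta$ (Erdős and Fajtlowicz [4]). In a related direction, Chudnovsky, Cook, Davies, Oum and Tan [2] bounded the chromatic number of the graphs whose stable set polytope equals $P^1(G)$.

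Our main result, Theorem 17, establishes (1) for all sufficiently large $\delta$ with an error of at most two colors, and its fractional version with an error of $O(1/\delta)$. We do not prove (1) itself. Section 2 describes how critical graphs can be strung together. Section 3 finds such strings in graphs of large chromatic number and deduces that $\chi\le(\delta+\omega)/2+O(1)$ throughout $T^\delta$. This leaves only graphs with a clique of nearly $\delta$ nodes, which are treated in Section 4.

## 1 Definitions and Notation

Graphs are finite and simple. Subgraphs need not be induced, and *disjoint* means node-disjoint. The stability number, clique number and chromatic number are denoted by $\alpha$, $\omega$ and $\chi$. For a set $X$ of nodes of $G$, we write $\alpha(X)$ and $\chi(X)$ for $\alpha(G[X])$ and $\chi(G[X])$. A maximum stable set is called an MSS.

The *fractional chromatic number* $\chi^*(G)$ is the maximum of $w(V)$ over all nonnegative node weights $w$ with $w(S)\le1$ for every stable set $S$. Equivalently, it is the least $k$ for which $(1/k,\dots,1/k)$ lies in the stable set polytope.

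An edge $e$ is *critical* if $\alpha(G-e)>\alpha(G)$, and a graph is *critical* if all its edges are. The *defect* of $G$ is $\delta(G)=|V|-2\alpha(G)$. Deleting a node lowers the defect by at most one. For an integer $\delta\ge0$, the class $T^\delta$ consists of the graphs with no connected critical subgraph of defect greater than $\delta$. An *even subdivision* inserts an even number of nodes into each edge. It is also known as a totally odd subdivision.

Deleting noncritical edges one at a time turns $G$ into a critical spanning subgraph with the same stability number. We call such a subgraph a *skeleton* of $G$. It contains every critical edge of $G$, its components are critical, and their defects sum to $\delta(G)$.

The graphs $K_1$ and $K_2$ have defects $-1$ and $0$. Every other connected critical graph is 2-connected and has positive defect (see [10, Chapter 12]), and will be called *proper*. A *packing* is a family of disjoint proper subgraphs, and its *value* is the sum of their defects. Choosing components of a skeleton gives the following observation.

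> $(*)$ A graph of defect at least $M$, where $M$ is a positive integer, contains a packing of value at least $M$ with at most $M$ members.

## 2 Strings and Critical Graphs

This section collects the constructions of critical graphs used later. The first is classical [12, 19]; a short proof is included.

**Lemma 1 (Plummer, Wessel)** *Let $H$ and $K$ be disjoint proper graphs, $v$ a node of $H$ and $(x,y)$ an edge of $K$. Divide the edges at $v$ into two nonempty sets, move one set to $x$ and the other to $y$, and delete $v$ and $(x,y)$. The resulting graph $L$ is proper, and $\delta(L)=\delta(H)+\delta(K)-1$.*

**Proof.** Clearly $L$ is connected. Put $h=\alpha(H)$ and $k=\alpha(K)$. A stable set of $L$ containing both $x$ and $y$ has at most $k+1$ nodes in $K$ and at most $h-1$ elsewhere. Any other stable set has at most $k$ nodes in $K$ and at most $h$ elsewhere. Thus $\alpha(L)\le h+k$, and it suffices to show that $\alpha(L-e)\ge h+k+1$ for every edge $e$.

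Suppose $e$ comes from $H$, and let $I$ be a stable set of size $h+1$ in $H-e$. If $v\in I$, replace $v$ by a stable set of size $k+1$ in $K-(x,y)$. Otherwise add to $I$ an MSS of $K$ avoiding $x$ and $y$. Such a set is obtained by deleting $x$ from an MSS of $K-(x,z)$, where $z\ne y$ is a neighbor of $x$.

Suppose $e$ comes from $K$, and let $J$ be a stable set of size $k+1$ in $K-e$. We may assume $y\notin J$. Take an edge $(v,w)$ that was moved to $y$ and an MSS $I$ of $H-(v,w)$. Then $J\cup(I\setminus\{v\})$ is the required set. ∎

When $K=K_3$, the operation *splits* $v$ into two nodes with a new common neighbor and preserves the defect. In particular, an even subdivision of a proper graph is proper and has the same defect.

If $K$ is proper and $(x,y)$ is an edge of $K$, we call $K-(x,y)$ a *bead* with *ends* $x,y$ and *gain* $\delta(K)-1$. A *$u$–$v$ string* is a union of *pieces* $B_1,\dots,B_m$, each a bead or a single edge, with distinct nodes $u=z_0,z_1,\dots,z_m=v$ such that $B_i$ has ends $z_{i-1},z_i$ and the pieces are otherwise disjoint. A *closed string* is defined in the same way, except that $z_0=z_m$ and $m\ge3$.

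The gain $g(\sigma)$ of a string $\sigma$ is the sum of the gains of its beads, so a path has gain zero. A string is *odd* if an odd number of its pieces are single edges.

**Lemma 2**

*(i) Replacing an edge $(u,v)$ of a proper graph $H$ by an odd $u$–$v$ string $\sigma$, otherwise disjoint from $H$, gives a proper graph of defect $\delta(H)+g(\sigma)$.*

*(ii) An odd closed string $\sigma$ with at least three single edges is a proper graph of defect $g(\sigma)+1$.*

*(iii) If $z,z'$ are distinct nodes of a $u$–$v$ string, then the string contains two disjoint paths, possibly of length zero, from $\{u,v\}$ to $\{z,z'\}$.*

**Proof.** For (i), replace $(u,v)$ by a path with one edge for each single edge of $\sigma$. This is an even subdivision. Then insert the beads one at a time by Lemma 1. For (ii), insert the beads into an odd cycle in the same way.

For (iii), add a new node adjacent to $u$ and $v$. Since proper graphs are 2-connected, so is the result. Menger's theorem gives the two paths. Choosing each to meet $\{u,v\}$ only once makes them avoid the new node. ∎

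A set of nodes is *blocking* in a graph if it meets every MSS. The next lemma is a standard way to lift a critical graph by one node.

**Lemma 3** *Let $F$ be proper and let $B$ be a minimal blocking set in $F$. Adding a node $x$ adjacent exactly to $B$ gives a proper graph with stability number $\alpha(F)$ and defect $\delta(F)+1$. For any node $v$ of $F$, one may take $B$ to consist of $v$ and its neighbors.*

**Proof.** The stability number is unchanged because $B$ is blocking. Hence the edges of $F$ remain critical. For each $z\in B$, minimality gives an MSS meeting $B$ only in $z$. Adding $x$ to this set shows that $(x,z)$ is critical.

The set consisting of $v$ and its neighbors is blocking. If $w$ is a neighbor of $v$, an MSS of $F-(v,w)$ meets this set in exactly $v$ and $w$. Deleting either of these two nodes gives an MSS of $F$, which proves minimality. ∎

We refer to the last case as *duplicating* $v$. Lemma 3 also turns a proper graph into a string. Add $x$ to $F$ as in the lemma, choose $z\in B$, delete $(x,z)$, and join $z$ to another new node $y$. The result is an odd $x$–$y$ string of gain $\delta(F)$. We call it a *detour through $F$*. By Lemma 2(i), replacing an edge of a proper graph by a detour through $F$ raises the defect by $\delta(F)$.

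## 3 Strings in Highly Connected Graphs

We now construct strings whose gain is large compared with the chromatic number. Two results on connectivity are needed. The first is a weak form of a theorem of Nguyen [11], which refines work of Girão and Narayanan [6]. The second is from [16].

**Theorem 4 (Nguyen)** *If $p\ge2$ and $\chi(G)\ge4p$, then $G$ has a $p$-connected induced subgraph of chromatic number at least $\chi(G)-2p$.*

**Theorem 5 (Thomas and Wollan)** *In a $10k$-connected graph, any $k$ disjoint pairs of nodes can be joined by $k$ disjoint paths.*

Each of these paths can be shortened to an induced path.

Fix an integer $a\ge1$, and put $p=12(a+2)$ and $b=9(a+1)$. All constants in this section depend only on $a$. Define
$$\varphi(G)=\min\{\,|X|+a(\chi(G)-\chi(X)) : X\subseteq V,\ \alpha(X)\le a\,\}.$$
For every induced subgraph $G'$ of $G$, the definition gives
$$\chi(G)\le\varphi(G)\le a\chi(G),\qquad \varphi(G)\le\varphi(G')+a(\chi(G)-\chi(G')). \tag{2}$$

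Our aim is to join any two nodes of a $p$-connected graph by a string of gain at least $\varphi(G)-O(1)$. We first account for the term $|X|$.

**Lemma 6** *There is a constant $c_0$ with the following property. If $u,v$ are distinct nodes of a $p$-connected graph $G$ and $\alpha(X)\le a$, then $G$ contains a $u$–$v$ string of gain at least $|X|-c_0$.*

**Proof.** We maintain a packing $F_1,\dots,F_m$ in $G[X\setminus\{u,v\}]$ with $\sum\alpha(F_i)\le a$. Initially it consists of the proper components of a skeleton, and it misses at most $2a+2$ nodes of $X$.

Suppose $m\ge1$. For each $i$, choose an edge $(x_i,y_i)$ of $F_i$ and an MSS $I_i$ of $F_i-(x_i,y_i)$. The sets $I_i\setminus\{x_i,y_i\}$ have at most $a$ nodes altogether. By Theorem 5 there are disjoint induced paths avoiding these nodes and joining the pairs
$$\{u,x_1\},\ \{y_1,x_2\},\ \dots,\ \{y_m,v\}.$$
Let $D$ be the set of their interior nodes. An induced path has at most $2a$ nodes in $X$, so $|D\cap X|\le2a(a+1)$.

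Since $D$ avoids $I_i$, we have $\alpha(F_i-D)=\alpha(F_i)$, and $(x_i,y_i)$ is critical in $F_i-D$. Let $F_i'$ be a skeleton of $F_i-D$. It contains $(x_i,y_i)$. If every $F_i'$ is proper, then the paths and the beads $F_i'-(x_i,y_i)$ form a $u$–$v$ string of gain at least $\sum|V(F_i')|-3a$, and we stop.

Otherwise, repeat the procedure with the proper components of the graphs $F_i'$. The quantity $\sum(2\alpha(F_i)-1)$ strictly decreases, so there are at most $2a$ rounds. Each round discards at most $2a(a+1)+2a$ nodes, so only a bounded number of nodes of $X$ are ever lost. If the packing becomes empty, then $|X|$ is bounded and any $u$–$v$ path suffices. ∎

Call a string $\sigma$ in $G$ *profitable* if each of its beads has gain at most $b$ and
$$\Bigl(1-\frac1{p-1}\Bigr)g(\sigma)-2b\ \ge\ a\bigl(\chi(V(\sigma))+4p\bigr). \tag{3}$$
Here $\chi(V(\sigma))$ refers to the subgraph induced in $G$. The next two lemmas supply profitable strings.

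**Lemma 7** *There is a constant $r$ with the following property. Let $u,v$ be distinct nodes of a $p$-connected graph $G$, and let $X$ be a largest node set with $\alpha(X)\le a$. If $G-X$ contains $K_r$, then $G$ contains a profitable $u$–$v$ string.*

**Proof.** Let $D$ be a clique of size $r$ disjoint from $X$. Take a maximal family of disjoint stable sets of size $a+1$ in $X\cup D$. Deleting their union from $X\cup D$ leaves a set with stability number at most $a$, and hence with at most $|X|$ nodes. Thus the family has at least $r/(a+1)$ members.

Each member has one node in $D$ and $a$ nodes in $X$. Number its nodes $0,\dots,a$, starting with the node in $D$. Since $\alpha(X)\le a$, we can apply Ramsey's theorem to positions $1,\dots,a$ in turn. For any prescribed $m$, if $r$ is large enough, we obtain $m$ members whose nodes in each position form a clique. This gives disjoint cliques $A_0,\dots,A_a$ of size $m$ whose union is $m$-colorable.

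Choose distinct $x_i,y_i\in A_i\setminus\{u,v\}$. By Theorem 5, join the pairs $\{u,x_0\},\{y_0,x_1\},\dots,\{y_a,v\}$ by disjoint induced paths. These paths use at most $2a+4$ nodes of each clique. From the unused nodes of $A_i$, form as many disjoint sets of size $b+3$ as possible. Each spans a bead of gain $b$, and single edges of $A_i$ connect these beads into an $x_i$–$y_i$ string. Together with the paths, we obtain a $u$–$v$ string $\sigma$ with
$$g(\sigma)\ge(a+1)\,b\Bigl\lfloor\frac{m-2a-4}{b+3}\Bigr\rfloor,\qquad \chi(V(\sigma))\le m+2a+4.$$
The choice of $p$ and $b$ ensures that
$$(a+1)\,\frac{b}{b+3}\Bigl(1-\frac1{p-1}\Bigr)>a+\frac13.$$
Hence (3) holds when $m$ is a sufficiently large constant. ∎

The following proof uses repeated breadth-first layering, a standard device for finding paths of prescribed parity in graphs of large chromatic number (compare [17]). What matters here is that the resulting subdivision induces a graph of small chromatic number.

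**Lemma 8** *With $r$ as in Lemma 7, there is a constant $\kappa$ with the following property. Let $u,v$ be distinct nodes of a $p$-connected graph $G$. If $G[Y]$ contains no $K_r$ and $\chi(Y)\ge\kappa$, then $G$ contains a profitable $u$–$v$ string.*

**Proof.** Let $f(n)$ be the largest chromatic number of a graph with at most $n$ nodes and no $K_r$. For any fixed $j$, Ramsey's theorem lets us cover all but boundedly many nodes of such a graph by disjoint stable sets of size $j$. Hence $f(n)=o(n)$.

Let $q$ be a large constant. Let $H$ be the closed string in which $q$ copies of $K_4$ minus an edge alternate with $q$ single edges. It has $4q$ nodes and $6q$ edges. Put $\kappa=16q\cdot2^{12q}$.

Define sets $Y=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_{12q}$ as follows. Take a breadth-first tree in a component of $G[Y_{i-1}]$ with largest chromatic number, and let $Y_i$ be a layer of this tree with $\chi(Y_i)\ge\chi(Y_{i-1})/2$. Any two nodes of $Y_i$ are joined in the tree by a path with these properties:

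- Its length is even, and its interior lies in $Y_{i-1}\setminus Y_i$.
- It has at most two nodes in each layer, so its nodes induce a 4-colorable graph.
- Only its first two and last two nodes can have neighbors in $Y_i$.

Since $\chi(Y_{12q})\ge16q$, the set $Y_{12q}$ contains $6q$ disjoint edges and $4q$ further nodes. Identify the further nodes with those of $H$, and assign to each edge $(x,y)$ of $H$ its own edge $(x',y')$ among the $6q$. Join $x$ to $x'$ and $y'$ to $y$ by tree paths, using each of the $12q$ trees once. This produces an even subdivision $N$ of $H$. It is a closed string with $q$ beads, each of gain one.

Set aside the first two and last two nodes of every tree path, at most $40q$ nodes in all. No edge of $G$ joins remaining nodes of different tree paths, because the paths from later trees lie in $Y_i$ once the $i$th tree has been used. Therefore $\chi(V(N))\le f(40q)+4$.

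Take two disjoint induced paths from $\{u,v\}$ to $N$, meeting $N$ only in their last nodes $z,z'$. Divide $N$ into two strings with the same ends, one containing $z$ and $z'$ and the other having gain at least $q/2-1$. Applying Lemma 2(iii) to the first gives a $u$–$v$ string $\sigma$ that contains the second. It satisfies
$$g(\sigma)\ge q/2-1,\qquad\chi(V(\sigma))\le f(40q)+8.$$
Thus (3) holds when $q$ is large enough. ∎

We now remove profitable strings one after another. Each time we pass to a highly chromatic part of what remains, as in the path argument of Gyárfás [7].

**Lemma 9** *There is a constant $c_1$ such that any two distinct nodes $u,v$ of a $p$-connected graph $G$ are joined by a string of gain at least $\varphi(G)-c_1$.*

**Proof.** Put $c_1=c_0+a\kappa$ and use induction on the number of nodes.

Suppose first that there is no profitable $u$–$v$ string. Let $X$ be a largest set with $\alpha(X)\le a$. By Lemma 7, $G-X$ contains no $K_r$, and then $\chi(G-X)<\kappa$ by Lemma 8. Hence $\varphi(G)\le|X|+a\kappa$, and Lemma 6 gives the required string.

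Now let $\sigma$ be a profitable $u$–$v$ string, and put $h=\chi(V(\sigma))$. If $\chi(G-V(\sigma))<4p$, then (2) and (3) give $\varphi(G)\le a(h+4p)\le g(\sigma)$, and we are done. Otherwise Theorem 4 gives a $p$-connected induced subgraph $G'$ of $G-V(\sigma)$ with $\chi(G')\ge\chi(G)-h-2p$. By (2),
$$\varphi(G')\ge\varphi(G)-a(h+2p). \tag{4}$$

Both $\sigma$ and $G'$ have at least $p$ nodes, so there are $p$ disjoint paths between them with interiors avoiding both. For each path, choose a piece of $\sigma$ containing its end, and order the paths according to these pieces. For some two consecutive paths, the pieces strictly between their chosen pieces have total gain at most $g(\sigma)/(p-1)$. The ends of these two paths therefore lie in a substring $\tau$ of gain at most $g(\sigma)/(p-1)+2b$.

By Lemma 2(iii), the two paths extend disjointly within $\tau$ to the ends of $\tau$. By induction, their ends in $G'$ are joined in $G'$ by a string of gain at least $\varphi(G')-c_1$. Replace $\tau$ by this string and the two extended paths. The new $u$–$v$ string has gain at least
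$$\Bigl(1-\frac1{p-1}\Bigr)g(\sigma)-2b+\varphi(G')-c_1,$$
which is at least $\varphi(G)-c_1$ by (3) and (4). ∎

**Theorem 10** *For every integer $a\ge1$ there is a constant $C_a$ such that, for every $\delta\ge0$, each $G\in T^\delta$ has a node set $X$ with $\alpha(X)\le a$ and*
$$|X|+a\bigl(\chi(G)-\chi(X)\bigr)\le\delta+C_a.$$

**Proof.** We must bound $\varphi(G)-\delta$. By (2), we may assume that $\chi(G)\ge4p+3$. Passing to a block with the same chromatic number, we may also assume that $G$ is 2-connected.

Let $O$ be a chordless odd cycle. Theorem 4 gives a $p$-connected induced subgraph $G'$ disjoint from $O$ with $\chi(G')\ge\chi(G)-2p-3$. Take two disjoint paths from $O$ to $G'$ with interiors avoiding both, and join their ends in $G'$ by a string from Lemma 9. One of the two arcs of $O$ completes an odd closed string, which has at least three single edges. By Lemma 2(ii) and (2),
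$$\delta\ge\varphi(G')-c_1\ge\varphi(G)-a(2p+3)-c_1.\qquad∎$$

**Corollary 11** *There is an absolute constant $c$ such that, for every $\delta\ge0$ and every $G\in T^\delta$,*
$$2\chi(G)\le\delta+\omega(G)+c.$$

**Proof.** Apply Theorem 10 with $a=2$. Take a maximal family of disjoint nonadjacent pairs in $X$. The remaining nodes of $X$ form a clique, so $2\chi(X)\le|X|+\omega(G)$. The result follows with $c=\lceil C_2\rceil$. ∎

Since $\omega(G)\le\delta+2$, it follows that $\chi(G)\le\delta+O(1)$ for every $\delta$. Moreover, (1) holds whenever $\omega(G)\le\delta-c$.

The corollary is asymptotically sharp. There are graphs with $k$ nodes, stability number two and clique number $o(k)$ [9]. Join every node of such a graph to every node of a copy of $K_m$. The result belongs to $T^{m+k-2}$, has clique number $m+o(k)$, and has chromatic number at least $m+k/2$.

## 4 Graphs with a Large Clique

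It remains to reduce the additive constant. Until Theorem 17, assume that $\delta$ is sufficiently large and that $G\in T^\delta$ is 2-connected with $\chi(G)\ge\delta+3$. Let $Q$ be a maximum clique, and put $n=|Q|$ and $R=V\setminus Q$. By Corollary 11,
$$\delta-c\le n\le\delta+2. \tag{5}$$
We use Section 3 with $a=2$, so all constants below are absolute.

**Lemma 12** *There is an absolute constant $s$, a positive integer, such that $\chi(R)\le s$.*

**Proof.** We may assume $\chi(R)\ge4p$. Let $G'$ be a $p$-connected induced subgraph of $G[R]$ with $\chi(G')\ge\chi(R)-2p$. Take two disjoint paths from $Q$ to $G'$ with interiors avoiding both, and apply Lemma 9 in $G'$. We obtain an $x$–$y$ string that meets $Q$ exactly in $x$ and $y$. By (2), its gain is at least $\chi(R)-2p-c_1$.

If the string is odd, substitute it for the edge $(x,y)$ of the clique $Q$. Otherwise append an edge $(y,z)$, where $z$ is a third node of $Q$, and substitute the result for the edge $(x,z)$ of the clique $Q\setminus\{y\}$. In either case Lemma 2(i) gives
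$$\delta\ge n-3+\chi(R)-2p-c_1.$$
Now apply (5). ∎

Two subsets of $R$ will be important:
$$W=\{v\in R: v\text{ has at most } n/(1000s)\text{ nonneighbors in }Q\},$$
$$Z=\{v\in R: v\text{ has at least } n/(2s)\text{ neighbors in }Q\}.$$

We first prove the exact bound (1) on $Q\cup W$, starting from Folkman's theorem [5]. A short proof of that theorem is given in [1].

**Theorem 13 (Folkman)** *Every graph $H$ has a subgraph of defect at least $\chi(H)-2$.*

The skeleton of this subgraph may have many components. Within $Q\cup W$ they can be merged without any loss of defect.

**Lemma 14** $\chi(Q\cup W)\le\delta+2$.

**Proof.** Suppose otherwise. By Theorem 13 and $(*)$, the graph $G[Q\cup W]$ contains a packing of value at least $\delta+1$. Since $G\in T^\delta$, the packing has at least two members. One of them, say $F_1$, contains at most half of $Q$. Choose at least $n/200-1$ disjoint *groups* of 100 nodes each in $Q\setminus V(F_1)$.

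Let $F$ be any proper subgraph of $G[Q\cup W]$. Say that a group disjoint from $F$ *fits* $F$ if the nodes of $F$ adjacent to the whole group form a blocking set in $F$. We claim that at most $n/1000$ of the groups disjoint from $F$ fail to fit it.

Put $W_F=V(F)\cap W$. If a group fails to fit, then every node of some MSS of $F$ has a nonneighbor in the group. These nodes lie in $W_F$, and there are $\alpha(F)\ge|W_F|/s$ of them, by Lemma 12. On the other hand, there are at most $|W_F|\,n/(1000s)$ nonadjacent pairs between $W_F$ and $Q$. This proves the claim.

Keep only the groups that fit $F_1$. There are at least $n/250-1$ of them; let $U$ be their union. Add these groups to $F_1$ one at a time, as follows. Attach the first node of a group to a minimal blocking set consisting of common neighbors of the group, and add the other 99 nodes by duplication. Such a blocking set always exists, since the stability number never changes, the group fits $F_1$, and the group is adjacent to all previously added nodes. By Lemma 3 we obtain a proper subgraph $H$ with
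$$\delta(H)=\delta(F_1)+|U|,$$
in which each group is a clique.

Put $M=\delta+1-\delta(H)$, which is positive because $G\in T^\delta$. Delete $U$ from the union of the other members of the packing. The remaining graph has defect at least $M$. By $(*)$, it contains a packing of value at least $M$ with at most $\delta+1$ members, all disjoint from $H$.

Each member $F$ of this packing is fitted by at least $3n/1000-1$ of the retained groups, and each group spans 4950 edges of $H$. By (5), this provides more than $\delta+1$ edges. We can therefore assign distinct edges of $H$ to the members, with the edge for $F$ lying in a group that fits $F$.

The two ends of the edge for $F$ are adjacent in $G$ to all nodes of a common minimal blocking set in $F$. Hence this edge can be replaced by a detour through $F$. Making all these replacements gives a proper subgraph of $G$ with defect at least $\delta(H)+M=\delta+1$, a contradiction. ∎

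Critical subgraphs of $G[Z]$ can also be attached to $Q$, though with some loss.

**Lemma 15** *There is an absolute constant $M$ such that every subgraph of $G[Z]$ has defect less than $M$.*

**Proof.** Choose an integer $\ell$ with $(1-1/(2s))^\ell<1/(2s)$, and put $M=2(c+2\ell+1)$. If the statement fails, then by $(*)$ the graph $G[Z]$ contains a packing $F_1,\dots,F_m$ of value at least $M$, with $m\le M$.

Choose $\ell$ nodes of $Q$ independently and uniformly at random. The expected number of nodes of $F_i$ adjacent to none of them is less than $|V(F_i)|/(2s)\le\alpha(F_i)/2$. By Markov's inequality, the neighbors of the chosen nodes form a blocking set in $F_i$ with probability at least $1/2$. Consequently there is a set $U=\{u_1,\dots,u_j\}\subseteq Q$, with $j\le\ell$, whose neighbors are blocking in members of total defect at least $M/2$. Discard the other members.

In each remaining $F_i$, choose a minimal blocking set $B_i$ consisting of neighbors of $U$, and choose $z_i\in B_i$. Since $z_i\in Z$ and $n$ is large, we can choose distinct nodes $y_i\in Q\setminus U$ with $y_i$ adjacent to $z_i$. Choose further nodes $v_1,\dots,v_{j-1}$ of $Q$, and put
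$$Q'=Q\setminus(U\cup\{v_1,\dots,v_{j-1}\}).$$

Start with the complete graph on $Q'$ and one new node $x$. Its defect is $n-2j$. Replace each edge $(x,y_i)$ by the detour through $F_i$ determined by $B_i$ and $z_i$. Then split $x$ repeatedly into the path
$$u_1,v_1,u_2,\dots,v_{j-1},u_j.$$
Give each edge at $x$ to a node of $U$ that is adjacent in $G$ to its other end. Let every node of $U$ receive at least one edge to $Q'$, so that each splitting is permitted by Lemma 1.

The result is a proper subgraph of $G$. By (5), its defect is at least $n-2\ell+M/2>\delta$, a contradiction. ∎

The last ingredient is the theorem of Reed [13] mentioned earlier.

**Theorem 16 (Reed)** *For every $M$ there is an $m$ such that a graph whose subgraphs all have defect at most $M$ can be made bipartite by deleting at most $m$ nodes.*

We can now prove the main result.

**Theorem 17** *There are absolute constants $\delta_0$ and $C$ such that, if $\delta\ge\delta_0$ and $G\in T^\delta$, then*

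*(i) $\chi(G)\le\delta+4$,*

*(ii) $\chi^*(G)\le\delta+2+C/\delta$.*

**Proof.** Both $\chi$ and $\chi^*$ equal their maximum over the blocks of $G$, and $\chi^*\le\chi$. We may therefore assume that $G$ is 2-connected with $\chi(G)\ge\delta+3$, and use the notation above.

(i) By Lemma 15 and Theorem 16, there is a set $X\subseteq Z$ such that $G[Z\setminus X]$ is bipartite and $|X|\le m$, where $m$ is an absolute constant. We color $G$ in four steps.

First color $Q\cup(X\cap W)$ with $\delta+2$ colors, by Lemma 14. The nodes of $Q$ receive distinct colors.

Next consider the nodes of $X\setminus W$ in turn. Each has more than $n/(1000s)>m$ nonneighbors in $Q$. Give it the color of one of these, choosing a color not yet used on $X$.

Then color $Z\setminus X$ with two new colors.

Finally, partition $R\setminus Z$ into stable sets $S_1,\dots,S_s$, and partition $Q$ into sets $Q_1,\dots,Q_s$ of size at least $\lfloor n/s\rfloor$. A node of $S_i$ has more than $n/(2s)-1>m$ nonneighbors in $Q_i$. Give it the color of one of these, again choosing a color not used on $X$. Two nodes of $R\setminus Z$ with the same color lie in the same $S_i$, so they are nonadjacent. We have colored $G$ with at most $\delta+4$ colors.

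(ii) Let $w$ be an optimal weighting in the definition of $\chi^*(G)$. We may assume $w(V)>\delta+2\ge n$. Since $w(R)\le s$, we have $w(Q)>n-s$.

For $q\in Q$, let $R_q$ be the set of nonneighbors of $q$ in $R$. It contains a stable set of weight at least $w(R_q)/s$, so
$$w(q)+w(R_q)/s\le1.$$
Summing over $Q$ gives $\sum_{q\in Q}w(R_q)<s^2$. Every node of $R\setminus W$ belongs to more than $n/(1000s)$ of the sets $R_q$. Hence $w(R\setminus W)<1000s^3/n$.

Lemma 14 gives $w(Q\cup W)\le\delta+2$. Therefore $\chi^*(G)\le\delta+2+1000s^3/n$, and (5) completes the proof. ∎

Equivalently to (i), for all sufficiently large $k$, every graph of chromatic number $k$ contains a connected critical subgraph of defect at least $k-4$. By Chvátal's theorem [3], the rank inequality of this subgraph is a facet of the subgraph's stable set polytope. The complete graph $K_k$ shows that no more than $k-2$ can be guaranteed.

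## 5 Final Remarks

We conjecture that (1) holds for every $\delta$. The constant $\delta_0$ supplied by our proof is very large, and the method gives no useful bound for small $\delta$. In particular, it does not reprove the theorem of Zang and Thomassen. The next case asks whether every 5-chromatic graph contains a connected critical subgraph of defect at least three.

For large $\delta$, Section 4 severely restricts any 2-connected counterexample to (1). It must have a clique $Q$ with $\delta-O(1)$ nodes whose deletion leaves a graph of bounded chromatic number, and it must satisfy (1) on $Q\cup W$. The two extra colors are spent only on the bipartite graph $G[Z\setminus X]$.

Saving these colors appears to require critical subgraphs that use nodes with few neighbors in $Q$. For example, the Mycielskian of $K_n$ needs $n+1$ colors, but becomes $n$-colorable when its one node with no neighbor in the original clique is deleted. Lemma 14 makes no use of such nodes.
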